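\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\leb}{\mathsf{m}}
\newcommand{\mst}{\mathsf{MST}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\loc}[1]{\left\| #1 \right\|_{\mathrm{loc}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
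\DeclareMathOperator{\unif}{Unif}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sample Complexity of Intrinsic Dimension Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that data are drawn from a compact $d$-dimensional manifold, with density at least $w$ times the uniform one, and let $V$ be the volume of the manifold in units of its reach. The guarantee of Block, Jia, Polyanskiy and Rakhlin for estimating $d$ asks for at least order $w^{-1}V\log V$ samples. We show that the minimax sample complexity is of order $w^{-1}V^{d/(d+1)}$, for every fixed $d\ge2$ and all $w$ bounded away from one. A semidefinite program attains this rate. The lower bound holds for connected manifolds in any ambient dimension $D\ge 2d$. We also find the optimal rate for estimating $d$ up to a given factor, and show that $o(V)$ samples suffice on connected manifolds even when no parameter of the problem is known.
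\end{abstract}

\section{Introduction}

Many learning methods exploit the hypothesis that data in $\rr^D$ lie on a manifold $M$ of much smaller dimension $d$, and most of them take $d$ as an input. It is therefore useful to know how much data is needed to find $d$. The natural measure of difficulty is
\[
V=\frac{\vol M}{\omega_d\,\tau^d},
\]
where $\tau$ is the reach of $M$ and $\omega_d$ is the volume of the unit ball of $\rr^d$. Up to factors depending on $d$, this is the number of nearly flat patches needed to cover $M$.

Block, Jia, Polyanskiy and Rakhlin \cite{block} gave a finite sample guarantee that needs no smoothness of the density. They assume that $d\ge3$, that the density relative to the uniform measure is at least $w$, and that the distribution satisfies a $T_2$ transport inequality. Their main theorem says that a ratio of Wasserstein distances then determines $d$ up to a factor $1+3\gamma$. Among its requirements is that the number of samples $N$ satisfy
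\begin{equation}\label{eq:block}
N\ \ge\ \frac{d\,(16\pi)^d\,V}{w}\,\log\frac{d\,(16\pi)^d\,V}{\rho},
\end{equation}
where $6\rho$ bounds the probability of failure. A sample of this size visits every patch. When the distribution is \emph{exactly} uniform, Grillet and Souto \cite{grillet} showed for $d\le10$ that order $\sqrt V$ samples suffice. To our knowledge, no bound sublinear in $V$ was known when the density is only bounded below.

We show that the answer in that setting lies strictly between $\sqrt V$ and $V$. Our estimator asks how large the tangent space at a data point must be if the other points are to respect the reach. For a scale $t>0$, let
\begin{equation}\label{eq:estimator}
\widehat d_t=\max_{i\le N}\ \min\left\{\tr P\ :\ 0\preceq P\preceq I,\ \ (X_j-X_i)^\top(I-P)(X_j-X_i)\le\frac{\norm{X_j-X_i}^4}{4t^2}\ \text{ for all } j\right\}.
\end{equation}

\begin{theorem}[Informal version of Theorems \ref{thm:upper} and \ref{thm:lower}]
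Let $\pp$ be supported on a compact $d$-dimensional manifold of reach at least $\tau$, and suppose that $\pp$ dominates $w$ times the uniform measure. If
\[
N\ \gtrsim_d\ \frac1w\left(V^{\frac d{d+1}}\Big(\log\frac2\rho\Big)^{\frac1{d+1}}+\log\frac2\rho\right),
\]
then the integer nearest to $\widehat d_\tau$ equals $d$ with probability at least $1-\rho$. Conversely, let $d\ge2$, $D\ge2d$, and let $w$ be bounded away from one. Then no procedure can reliably tell dimension $d$ from dimension $d-1$ using $o(w^{-1}V^{d/(d+1)})$ samples.
\end{theorem}

Thus for a fixed volume the dependence on the reach is $\tau^{-d^2/(d+1)}$ rather than $\tau^{-d}$, and the dimension can be found while almost every patch is still empty. The reason is that a single small, well-shaped $d$-simplex among the data proves that the dimension is at least $d$. When $n$ points fall into $V$ patches, some patch first receives $d+1$ of them at $n\asymp V^{d/(d+1)}$.

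The converse is the harder half. Close pairs already appear at $n\asymp\sqrt V$, and under uniform sampling their distances reveal $d$. We show that an arbitrarily small fixed fraction of non-uniform mass can erase the information in pairs, and indeed in all groups of at most $d$ points. In particular, the $\sqrt V$ bound of \cite{grillet} does not extend to $w=0.99$, whatever the estimator.

Our contributions are the following.
\begin{itemize}
\item Theorem \ref{thm:upper} improves \eqref{eq:block} by a power of $V$. It needs no transport inequality, diameter bound, connectedness or absolute continuity, it covers all $d\ge1$, and it does not involve $D$.
\item Theorem \ref{thm:lower} is a matching lower bound. The two theorems also settle the approximate problem: estimating the dimension within a factor $1+\gamma$ takes order $w^{-1}V^{k/(k+1)}$ samples, where $k=\lceil d/(1+\gamma)^2\rceil\ge2$ (Corollary \ref{cor:minimax}).
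\item Theorem \ref{thm:adaptive} removes the need to know $\tau$ on connected manifolds, at a rate that is still sublinear in $V$.
\end{itemize}
Optimality refers to the dependence on $V$ and $w$ at fixed dimension and confidence; we do not determine the best dependence on $d$. As in \cite{block}, the data are noiseless.

\paragraph{Notation:} Manifolds are smooth, compact, without boundary and of dimension at least one. We write $\vol_M$ for the volume measure, $\mu_M$ for its normalization, $d_M$ for geodesic distance, and $\pi_x$ for the orthogonal projection onto $T_xM$. The closed Euclidean ball is $B(x,r)$, and $\norm{\cdot}_1$ is the total variation norm of a measure. The samples $X_1,\dots,X_N$ are independent with law $\pp$. For $\rho\in(0,1)$ we put $\ell=\log(2/\rho)$. An unadorned $C$ is a universal constant that may change between occurrences.

\subsection{Related Work}

\paragraph{Dimension Estimation} The closest results are those of \cite{block} and \cite{grillet} described above. Genans and Wintenberger \cite{genans} give a much faster variant of the Wasserstein estimator. Their guarantee assumes that the $n^{-1/d}$ decay of the transport cost has already set in. Lim, Oberhauser and Nanda \cite{lim} analyze local PCA for Lipschitz densities. They tolerate noise and obtain logarithmic dependence on $1/\rho$, with a sample size at least linear in $V$. Kim, Rinaldo and Wasserman \cite{kim} study a different minimax question, namely how fast the error probability decays as $N\to\infty$.

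\paragraph{Geometric Certificates} Reading the dimension from the flatness of a few nearby points goes back to Giesen and Wagner \cite{giesen} and to Cheng and Chiu \cite{cheng}, who examine the shapes of simplices. Both assume a dense sample. The constraint in \eqref{eq:estimator} is Federer's characterization of reach \cite{federer}, and trace is the usual convex surrogate for rank \cite{fazel}. Lengths of spanning trees and tours were used to estimate dimension in \cite{costa,kim}; we use a spanning tree only to choose a scale.

\paragraph{Moment Matching} Poissonizing and then matching the moments of two priors is a standard route to lower bounds for discrete distributions \cite{rrss,valiant,wu}. Here the moments are measures on tuples of points, and one prior must live on connected manifolds of lower dimension and bounded reach. This constraint makes different regions dependent. We control the dependence by the cluster expansion of Koteck\'y and Preiss \cite{kp}, in the form given by Ueltschi \cite{ueltschi}. Constructing point processes with prescribed low-order correlations is known in statistical mechanics as the realizability problem \cite{kuna}.

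\section{Preliminaries}\label{sec:prelim}

\subsection{Geometry}

The reach of $M$ is the supremum of those $t$ for which every point within distance $t$ of $M$ has a unique nearest point in $M$. We work with the following model.

\begin{definition}
The class $\cP_d(\tau,V,w)$ consists of the probability measures $\pp$ supported on a $d$-dimensional manifold $M\subset\rr^D$ with reach at least $\tau$, such that $\vol M\le V\omega_d\tau^d$ and $\pp\ge w\mu_M$. We call $\pp$ \emph{regular} if, in addition, $M$ is connected and $\pp$ has a bounded density with respect to $\mu_M$.
\end{definition}

We use three known facts about reach.

\begin{proposition}\label{prop:reach}
Let $M\subset\rr^D$ be a manifold.
\begin{enumerate}[(a)]
\item \cite[Theorem 4.18]{federer} The reach is at least $\tau$ if and only if $\dist(y-x,T_xM)\le\norm{y-x}^2/(2\tau)$ for all $x,y\in M$.
\item \cite[Proposition 6.1]{nsw}, \cite[Proposition A.1]{aamari} In that case unit speed geodesics have acceleration at most $1/\tau$ in $\rr^D$, and the sectional curvatures are at least $-2/\tau^2$.
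\item \cite[Lemma 3]{blw} In that case $d_M(x,y)\le2\tau\arcsin(\norm{x-y}/2\tau)$ whenever $\norm{x-y}<2\tau$.
\end{enumerate}
\end{proposition}

They give the following standard volume estimates, which are proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:volume}
Let $M$ have dimension $d$ and reach at least $\tau$. Let $x\in M$ and $r\le\tau$. The image of $\vol_M|_{B(x,r)}$ under $y\mapsto\pi_x(y-x)$ dominates Lebesgue measure on the ball of radius $r/2$ about the origin of $T_xM$. Moreover,
\[
\omega_d(r/2)^d\le\vol_M B(x,r)\le\omega_d(2r)^d.
\]
\end{lemma}

\subsection{Point Processes and Cluster Expansions}\label{sec:algebra}

This subsection is needed only for the lower bound. Let $\T$ be a compact metric space. Let $\cA$ be the space of sequences $a=(a_j)_{j\ge0}$ such that $a_j$ is a symmetric signed measure on $\T^j$, $a_0$ is a scalar, and $\norm a_1=\sum_j\norm{a_j}_1<\infty$. We call $a_j$ the part of degree $j$. Define $(ab)_j$ by averaging $\sum_i a_i\otimes b_{j-i}$ over permutations of the coordinates. Then $\cA$ is a commutative Banach algebra with unit.

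The law of a finite point process, with its points listed in random order, is an element of $\cA$. Multiplication corresponds to independent superposition. A finite measure $\mu$ on $\T$ is an element of degree one, and $\exp(\mu-\norm\mu_1)$ is the law of the Poisson process with intensity $\mu$. Write $\langle x\rangle$ for the unit mass at $x$, and for $0<\lambda\le1/2$ put
\[
H_\lambda a=\sum_{j\ge0}\lambda^j\int\prod_{i=1}^j(\langle x_i\rangle-1)\,a_j(dx).
\]
This is a continuous algebra homomorphism, of norm at most $(2\lambda)^j$ in degree $j$. It sends a measure $\mu$ to $\lambda(\mu-\norm\mu_1)$. Hence, for a random measure $\mu$ with $\ee e^{\norm\mu_1}<\infty$,
\begin{equation}\label{eq:cox}
H_\lambda\,\ee e^{\mu}\ \text{ is the law of the Poisson process with random intensity }\lambda\mu.
\end{equation}
Expectations of measures are taken setwise throughout.

Next, consider a finite set of \emph{cells} and finitely many indices $\delta$, each with a nonempty set $R_\delta$ of at most $b$ cells. A family $\cG$ of indices is \emph{admissible} if its sets $R_\delta$ are pairwise disjoint. Define
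\begin{equation}\label{eq:Z}
Z(y)=\sum_{\cG\text{ admissible}}\ \prod_{\delta\in\cG}y_\delta,
\qquad
\norm y_*=\max_c\sum_{\delta:\,c\in R_\delta}|y_\delta|.
\end{equation}
Write the Taylor series of $\log Z$ at the origin as $\sum_\delta y_\delta+\sum_{|\alpha|\ge2}\kappa_\alpha y^\alpha$.

\begin{proposition}[\cite{kp}; Theorem 1 of \cite{ueltschi} with $a\equiv1$]\label{prop:kp}
If $y\ge0$ and $\norm y_*\le1/(eb)$, then the series converges absolutely, and $\sum_{|\alpha|\ge2}\alpha_\delta|\kappa_\alpha|y^\alpha\le e\,y_\delta$ for every $\delta$.
\end{proposition}

\section{Dimension Estimation}\label{sec:estimation}

Computing $\widehat d_t$ amounts to solving $N$ semidefinite programs, each of which is feasible because $P=I$ is allowed. The constraints tighten as $t$ grows, so $\widehat d_t$ is nondecreasing in $t$. We begin with the configurations that force it to be large.

\begin{definition}
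Points $x_0,\dots,x_k$ form a \emph{$(k,r)$-frame} if $\norm{x_j-x_0}\le3r$ for all $j$, and the $D\times k$ matrix with columns $x_j-x_0$ has smallest singular value at least $r/2$.
\end{definition}

\begin{lemma}\label{lem:certificate}
If the data lie on a $d$-dimensional manifold of reach at least $t$, then $\widehat d_t\le d$. If the data contain a $(k,r)$-frame, then $\widehat d_t\ge k(1-81r^2/t^2)$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop:reach}(a), the matrix $P=\pi_{X_i}$ is feasible in the $i$th program. This gives the first claim. For the second, let $U$ be the matrix of the frame and $\Pi$ the projection onto its range, so that $UU^\top\succeq(r^2/4)\Pi$. Any $P$ feasible at $x_0$ satisfies
\[
\frac{r^2}4\tr\big((I-P)\Pi\big)\le\tr\big((I-P)UU^\top\big)\le k\,\frac{(3r)^4}{4t^2}.
\]
Therefore $\tr P\ge\tr(P\Pi)\ge k-81kr^2/t^2$.
\end{proof}

Further points of $M$ cannot spoil either conclusion. This is why only a lower bound on $\pp$ is needed. It remains to see when the first frame appears.

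\begin{proposition}\label{prop:frame}
Let $\pp\in\cP_d(\tau,V,w)$, $1\le k\le d$ and $r\le\tau/8$. The sample contains a $(k,r)$-frame with probability at least $1-\rho$, provided that
\[
N\ge\frac{C^d}w\left(\big(V(\tau/r)^d\big)^{\frac k{k+1}}\ell^{\frac1{k+1}}+\ell\right).
\]
\end{proposition}

The proof is in Appendix \ref{app:frame}. We can now state the upper bound.

\begin{theorem}\label{thm:upper}
Let $\pp\in\cP_d(\tau,V,w)$, $1\le k\le d$ and $\epsilon\in(0,1]$. If
\[
N\ge\frac{C^d}w\left(\big(\epsilon^{-d/2}V\big)^{\frac k{k+1}}\ell^{\frac1{k+1}}+\ell\right),
\]
then $(1-\epsilon)k\le\widehat d_\tau\le d$ with probability at least $1-\rho$. In particular, if the condition holds with $k=d$ and $\epsilon=1/(4d)$, then with this probability the integer nearest to $\widehat d_\tau$ is $d$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:frame} and Lemma \ref{lem:certificate} with $r=\tau\sqrt\epsilon/9$.
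\end{proof}

For exact recovery the programs need only be solved to additive accuracy $1/8$, and the factor depending on the dimension is at most $(Cd)^{d/2}$. For comparison, the exact recovery corollary of \cite{block} requires more than $3^{3d^2}$ samples. Our second theorem shows that the exponent $k/(k+1)$ is the right one for every $k\ge2$.

\begin{theorem}\label{thm:lower}
Let $2\le k\le d$, $D\ge2d$ and $w_0\in(0,1)$. There are $c_*,V_*>0$, depending only on $d$ and $w_0$, with the following property. Let $\tau>0$, $V\ge V_*$, $0<w\le w_0$, and
\[
N\le\frac{c_*}{w}\,V^{\frac k{k+1}}.
\]
Then every test of $\cP_{k-1}(\tau,V,w)$ against $\cP_d(\tau,V,w)$ based on $N$ samples errs with probability greater than $1/3$ under some regular member of one of the two classes.
\end{theorem}

In each class the volume is measured in the units appropriate to its own dimension. Each density in the proof is bounded, but we make no claim of a uniform upper bound or a uniform $T_2$ constant.

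Together, the two theorems determine the cost of the type of guarantee given in \cite{block}. For $\gamma\ge0$, let $N^*_\gamma$ be the least sample size at which some estimator lies in $[d'/(1+\gamma),(1+\gamma)d']$ with probability at least $2/3$, for every $1\le d'\le d$ and every $\pp\in\cP_{d'}(\tau,V,w)$.

\begin{corollary}\label{cor:minimax}
Let $k=\lceil d/(1+\gamma)^2\rceil\ge2$, $D\ge2d$, $w\le w_0<1$ and $V\ge V_*\vee1$. Then, up to factors depending only on $d$ and $w_0$,
\[
N^*_\gamma\asymp w^{-1}V^{\frac k{k+1}}.
\]
In particular $N_0^*\asymp w^{-1}V^{d/(d+1)}$. The same holds if only regular measures are allowed.
\end{corollary}
\begin{proof}
Round $\widehat d_\tau$ and multiply it by $1+\gamma$. In dimension $d'$, apply Theorem \ref{thm:upper} with $k'=\lceil d'/(1+\gamma)^2\rceil\le k$ and $\epsilon=1/(4d)$. The rounded value lies in $[k',d']$, which gives the upper bound. For the lower bound, note that $(1+\gamma)(k-1)<d/(1+\gamma)$. Any estimator with the required accuracy thus separates dimensions $k-1$ and $d$, and Theorem \ref{thm:lower} applies.
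\end{proof}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. The geometric input is that any $k$ points of a flat torus, however close together, lie on a $(k-1)$-dimensional submanifold whose reach is bounded below. Lemma \ref{lem:certificate} shows that this fails for $k+1$ points. It follows that any discrepancy between the first $k$ correlation measures of two priors can be approximately cancelled by adding small lumps of mass on such submanifolds to each prior. Bending the lower dimensional manifold to carry its lumps creates a new discrepancy. We show that the new one is at most half as large, and iterate.

\section{Application to Manifolds of Unknown Reach}\label{sec:adaptive}

The estimator $\widehat d_\tau$ uses a lower bound on the reach. So does the graph-based estimator of \cite{block}, but their Euclidean estimator does not. When $M$ is connected, as it is in their setting, we can choose the scale from the data. Let $\mst$ be the length of a Euclidean minimum spanning tree of the sample. For a dimensionless parameter $\Lambda$, put
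\[
\widehat t=\frac{\mst}{6\Lambda},
\]
and let $\widetilde d$ be the integer nearest to $\widehat d_{\widehat t}$, with $\widetilde d=0$ if $\mst=0$.

\begin{theorem}\label{thm:adaptive}
Let $\pp\in\cP_d(\tau,V,w)$ have connected support, and put $q=d^2+d+1$. If
\[
\Lambda\ge N\vee4^dV
\qquad\text{and}\qquad
wN\ge\big(C\sqrt d\,\Lambda\big)^{1-\frac1q}\ell^{\frac1q}+C^d\ell,
\]
then $\widetilde d=d$ with probability at least $1-2\rho$.
\end{theorem}

The proof is in Appendix \ref{app:adaptive}. To interpret the result, fix $d$, $w$ and $\rho$. If a number $\Lambda_0\ge4^dV$ is known, then the choice $\Lambda=N\vee\Lambda_0$ succeeds with $O(\Lambda_0^{1-1/q})$ samples, which is again a polynomial saving. If nothing is known, take $\Lambda=Ne^{\sqrt{\log N}}$. The second condition then holds for all large $N$. For large $V$, the first holds as soon as $N\ge Ve^{-\frac12\sqrt{\log V}}$. Thus an estimator with no tuning parameters recovers $d$ from $o(V)$ samples. We do not know whether these two rates are optimal.

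\appendix

\section{Proofs from Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
By Proposition \ref{prop:reach}(b), $\norm{\exp_xu-x-u}\le\norm u^2/(2\tau)$ for $u\in T_xM$. Fix $v\in T_xM$ with $\norm v\le r/2$. The continuous map $u\mapsto v-\pi_x(\exp_xu-x-u)$ sends the ball of radius $r$ in $T_xM$ into itself, so it has a fixed point $u$ by Brouwer's theorem. The point $y=\exp_xu$ lies in $B(x,r)$ and satisfies $\pi_x(y-x)=v$. Hence the projection covers the ball of radius $r/2$. Since a $1$-Lipschitz map does not increase Hausdorff measure, the first claim and the lower volume bound follow.

By Proposition \ref{prop:reach}(c), $M\cap B(x,r)$ lies in the geodesic ball of radius $\pi r/3$ about $x$. By the curvature bound and Bishop's inequality, that ball has volume at most $\omega_d(\pi r/3)^d(\sinh(a)/a)^{d-1}$, where $a=\sqrt2\,\pi/3$. Finally, $(\pi/3)\sinh(a)/a<2$.
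\end{proof}

\section{Proof of Proposition \ref{prop:frame}}\label{app:frame}

We first record a fact about random matrices. Let $\Xi$ be a $d\times k$ matrix, $k\le d$, with independent columns uniform in the unit ball. Then
\begin{equation}\label{eq:matrix}
\Pr(\norm\Xi_{\mathrm{op}}\le6)\ge1/2.
\end{equation}
Indeed, normalizing the columns gives a matrix $\Xi'$ whose norm is at least as large. Multiplying the columns of $\Xi'$ by independent $\chi_d$ variables gives a standard Gaussian matrix $G$. We have $\ee\chi_d\ge\sqrt{2d/\pi}$, and $\ee\norm G_{\mathrm{op}}\le\sqrt d+\sqrt k$ by \cite[Theorem 7.3.1]{vershynin}. Jensen's inequality, conditionally on $\Xi'$, gives $\ee\norm{\Xi'}_{\mathrm{op}}\le\sqrt{2\pi}<3$. Markov's inequality now yields \eqref{eq:matrix}.

\begin{proof}[Proof of Proposition \ref{prop:frame}]
Adding points cannot destroy a frame, and a Poisson variable of mean $N/2$ is at most $N$ with probability at least $1/2$. So the failure probability is at most twice that for a Poisson process of intensity $(N/2)\pp$. This process contains $k+1$ independent Poisson processes, which we call layers $0,\dots,k$, each of intensity $n\mu_M$. Here and below,
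\[
n=\frac{wN}{2(k+1)},\qquad K=\frac{\vol M}{\omega_d(r/12)^d}\le12^dV(\tau/r)^d,\qquad a=\frac nK.
\]
Take a maximal subset of $M$ with pairwise distances greater than $8r$. By Lemma \ref{lem:volume}, it has $m\ge\vol M/(\omega_d(16r)^d)=192^{-d}K$ elements. Let $p$ be one of them.

With probability at least $1-e^{-a}$, layer $0$ has a point $x_0\in B(p,r)$. Condition on layer $0$, and choose orthonormal $e_1,\dots,e_k\in T_{x_0}M$. Project the points of layer $j$ that lie in $B(x_0,3r)$ by $y\mapsto\pi_{x_0}(y-x_0)$. By Lemma \ref{lem:volume}, the projected process can be thinned to a homogeneous Poisson process of total mean $a$ on the ball of radius $r/12$ about $re_j$.

With probability $(1-e^{-a})^k$, all $k$ thinned processes are nonempty. In that case pick a point at random from each, and let $x_j$ be the sample point that projects to it. The matrix with columns $\pi_{x_0}(x_j-x_0)$ has the law of $r([e_1\cdots e_k]+\Xi/12)$. By \eqref{eq:matrix}, its smallest singular value is at least $r/2$ with probability at least $1/2$. Projection does not increase singular values, so $x_0,\dots,x_k$ is then a frame.

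Thus $B(p,4r)$ contains a frame with probability at least $\frac12(1-e^{-a})^{k+1}$. These $m$ balls are disjoint, so the events are independent. For $a\le1$, all of them fail with probability at most $\exp(-m2^{-k-2}a^{k+1})$. For $a>1$, extract $\lfloor a\rfloor\ge a/2$ independent copies of the case $a=1$. In both cases the original failure probability is at most
\[
2\exp\left(-192^{-d}\,2^{-k-3}\min\left\{n,\ \frac{n^{k+1}}{K^k}\right\}\right),
\]
and this is at most $\rho$ under the stated condition on $N$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $2\le k\le d$ and an integer $L>3k$. Let
\[
\T=(\rr/L\zz)\times(\rr/\zz)^{d-1},\qquad
\Sigma_0=\{x\in\T:x^{(k)}=\dots=x^{(d)}=1/2\},
\]
where superscripts denote coordinates. We imbed $\T$ isometrically in $\rr^{2d}\subset\rr^D$ as a product of round circles, and write $\leb$ for its volume measure. Balls and derivatives on $\T$ refer to the flat metric. The $d$-dimensional manifold in the proof is $\T$, and the $(k-1)$-dimensional one is a random deformation of $\Sigma_0$.

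The \emph{cells} are the $L$ open cubes $(i,i+1)\times(0,1)^{d-1}$; each has two neighbors. For a set $R$ of cells, let $R^\circ$ be the interior of the union of their closures. The complement of the cells is null for both $\leb$ and $\vol_{\Sigma_0}$.

Let $\cA_{ac}\subset\cA$ be the closed subalgebra on which $a_j\ll\leb^{\otimes j}$ for all $j$. Define the seminorm
\[
\loc a=\max_c\sum_{j=1}^k|a_j|\big(\{(x_1,\dots,x_j):x_i\in c\text{ for some }i\}\big).
\]
It involves only the degrees $1,\dots,k$, and $\sum_{j=1}^k\norm{a_j}_1\le L\loc a$ for $a\in\cA_{ac}$. We call a random measure $\mu$ \emph{blurred} if $\ee\mu^{\otimes j}\ll\leb^{\otimes j}$ for all $j$. If $\mu$ is blurred and $\mu'\ll\mu$ almost surely, then $\mu'$ is blurred.

\subsection{Deforming the Submanifold}

A smooth diffeomorphism $\Phi$ of $\T$ is \emph{$B$-tame} if $\nabla\Phi$, $\nabla\Phi^{-1}$ and $\nabla^2\Phi$ have norm at most $B$ everywhere, where $B\ge1$. It is \emph{supported in} an open set $O$ if it is the identity off $O$. A composition of boundedly many tame maps is tame, with a controlled constant. A composition of any finite number of $B$-tame maps, supported in disjoint open sets with dense union, is $B$-tame.

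\begin{lemma}\label{lem:tame}
If $\Phi$ is $B$-tame, then $\Phi(\Sigma_0)$ is connected and has volume at most $B^{k-1}L$. Both $\Phi(\Sigma_0)$ and $\T$ have reach bounded below by a positive constant depending only on $B$.
\end{lemma}
\begin{proof}
Only the reach needs proof. Points $p,p'\in\Sigma_0$ at distance $l$ in $\T$ are joined by a segment of length $l$ in $\Sigma_0$. The image of this segment under $\Phi$ has acceleration at most $B+2\pi B^2$ in $\rr^{2d}$. So $\Phi(p')-\Phi(p)$ is within $(B+2\pi B^2)l^2/2$ of the tangent space to $\Phi(\Sigma_0)$ at $\Phi(p)$, while its Euclidean length is at least $2l/(\pi B)$. Apply Proposition \ref{prop:reach}(a). The same argument covers $\T$.
\end{proof}

\begin{lemma}\label{lem:jitter}
Let $O\subset\T$ be open and $0<\epsilon\le1/2$. There is a random $2$-tame diffeomorphism $J$, supported in $O$ and moving no point by more than $\epsilon$, with the following property. Let $\Gamma$ and $\Theta$ be diffeomorphisms supported in $O$, with $\Gamma$ deterministic and $\Theta$ independent of $J$. Then the volume measure of $\Theta J\Gamma(\Sigma_0)\cap O$ is blurred.
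\end{lemma}
\begin{proof}
Enumerate the balls of rational center and rational radius less than $1/4$ whose closures lie in $O$. Let $\phi_i$ be smooth, positive inside the $i$th ball and zero elsewhere. Put $J(x)=x+\sum_i\epsilon_i\phi_i(x)\xi_i$, with $\xi_i$ independent and uniform in the unit ball of $\rr^d$. Choose $\epsilon_i>0$ so small that the series converges in every $C^r$ norm and has $C^2$ norm at most $\epsilon$.

Given distinct $x_1,\dots,x_j\in O$, select disjoint balls from the list, one around each point, and condition on the $\xi_i$ of all other balls. This shows that $(J(x_1),\dots,J(x_j))$ has a density. The same is then true after applying $\Theta$. As $\dim\Sigma_0\ge1$, almost every $j$-tuple from $\Sigma_0\cap O$ has distinct entries. By Fubini's theorem, the tuples that $\Theta J\Gamma$ sends into a given $\leb^{\otimes j}$-null set almost surely form a $\vol_{\Sigma_0}^{\otimes j}$-null set. This is the claim.
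\end{proof}

We call $J$ an \emph{$\epsilon$-jitter} on $O$. The next lemma makes the submanifold nearly uniform in a cell on average. It is what allows $w_0$ to be close to one.

\begin{lemma}\label{lem:base}
For every $\eta>0$ there are $B,h>0$, depending only on $d,k,\eta$, and a random $B$-tame diffeomorphism $\Phi_c$ supported in the cell $c$, such that
\[
\sigma_c=h\,\vol_{\Phi_c(\Sigma_0)}|_c
\]
is blurred and satisfies $\norm{\ee\sigma_c-\leb|_c}_1\le\eta$.
\end{lemma}
\begin{proof}
Let $p\in\Sigma_0$ be the center of $c$, and let $r$ be small. Let $Y$ be uniform on the cube of points of $c$ at distance at least $2r$ from $\partial c$. Take a cutoff $\chi$, compactly supported in $c$, that equals one at distance at least $r$ from $\partial c$. The time-one flow $\Theta$ of the field $\chi(x)(Y-p)$ translates $B(p,r)$ by $Y-p$. It is tame with a constant depending only on $d$ and $r$.

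Let $\Gamma$ rotate each sphere of radius $u$ about $p$ by an angle $g(u)$ in the plane of the first and last coordinates, where $g$ is smooth and supported in $(r/8,r/4)$. The Jacobian of $\Gamma$ along $\Sigma_0$ is $(1+g'(u)^2(x^{(1)}-p^{(1)})^2)^{1/2}$. So the volume of $\Gamma(\Sigma_0)\cap B(p,r/2)$ can be made as large as we like by the choice of $g$. Let $J$ be an independent $(r/2)$-jitter on $c$, and put $\Phi_c=\Theta J\Gamma$. Lemma \ref{lem:jitter} shows that $\sigma_c$ is blurred.

Let $1/h$ be the expected volume of $J\Gamma(\Sigma_0)\cap B(p,r)$, which can also be made arbitrarily large. This part contributes to $\ee\sigma_c$ a mixture of translates of the law of $Y$. Each translate is uniform on a subcube of $c$ of side $1-4r$, and is therefore within $8dr$ of $\leb|_c$. The rest of $J\Gamma(\Sigma_0)\cap c$ lies in $J(\Sigma_0\cap c)$, so it contributes mass at most $h$ times a constant depending only on $d$ and $r$. Choose $r$ first and then $g$.
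\end{proof}

The last geometric lemma is the only place where the number of points must be at most $k$.

\begin{lemma}\label{lem:interpolate}
There is $B_0=B_0(d)$ with the following property. Let $j\le k$, and let $x_1,\dots,x_j$ lie in cells $c_1,\dots,c_j$, not necessarily distinct. Let $R$ consist of these cells and their neighbors. Then some $B_0$-tame diffeomorphism $\Gamma$ supported in $R^\circ$ satisfies $x_1,\dots,x_j\in\Gamma(\Sigma_0)$.
\end{lemma}
\begin{proof}
Up to translating the components of $R^\circ$, the possibilities for $(c_1,\dots,c_j)$ form a finite list that does not depend on $L$. Fix one. The set $\overline c_1\times\dots\times\overline c_j$ is compact and lies in $(R^\circ)^j$. So it suffices to find a uniform tameness constant, with compactly supported maps, for the tuples near a given tuple $(y_1,\dots,y_j)$ in this set.

Let $v_1,\dots,v_m$ be the distinct values among the $y_i$. Choose distinct points $p_a\in\Sigma_0$, different from all of these values, with $p_a$ in the component of $R^\circ$ containing $v_a$. Since $d\ge2$, we can move the $p_a$ to the $v_a$ one at a time, along polygonal paths in $R^\circ$ that avoid the current positions of the other points. Realize each short segment by the flow of a field that is constant near the segment, and is compactly supported in $R^\circ$ away from the other points. The resulting diffeomorphism $\Gamma_0$ is a translation near each $p_a$. Choose $r>0$ so small that the balls $B(v_a,3r)$ are disjoint, imbedded and contained in $R^\circ$, and that $\Gamma_0(\Sigma_0)$ contains a flat $(k-1)$-dimensional disc of radius $r$ centered at each $v_a$.

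Now let each $x_i$ be within $r$ of $y_i$. At most $k$ of the $x_i$ lie in $B(v_a,r)$, so they lie on a $(k-1)$-dimensional affine plane. Rotate the disc about $v_a$ until it is parallel to this plane. Then translate its center to the point of the plane nearest $v_a$. The disc now contains these $x_i$, and it has stayed inside $B(v_a,2r)$. The two motions are time-one flows of affine fields with bounded coefficients. Multiply the fields by a fixed cutoff that equals one on $B(v_a,2r)$ and is supported in $B(v_a,3r)$. The resulting flows are tame with a constant depending only on $d$ and $r$. Composing them with $\Gamma_0$ gives $\Gamma$.
\end{proof}

\subsection{Generating Correlations}

Fix $B_1=B_1(d)$ such that a $B_0$-tame map followed by two $2$-tame maps is $B_1$-tame.

\begin{definition}
A \emph{defect} $\delta$ consists of a nonempty set $R_\delta$ of at most $3k$ cells and the law of a random pair $(\Phi_\delta,\beta_\delta)$ such that:
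\begin{enumerate}[(i)]
\item $\Phi_\delta$ is $B_1$-tame and supported in $R_\delta^\circ$, and the volume measure of $\Phi_\delta(\Sigma_0)\cap R_\delta^\circ$ is blurred;
\item $\beta_\delta$ is a nonnegative measure of mass at most $k$, with bounded density relative to that volume measure.
\end{enumerate}
A \emph{weighting} $z$ assigns nonnegative weights $z_\delta$ to finitely many defects. We define $\norm z_*$ as in \eqref{eq:Z}, and put
\[
F(z)=\sum_\delta z_\delta\,\ee e^{\beta_\delta}\in\cA_{ac}.
\]
\end{definition}

The term indexed by $\delta$ has norm at most $e^kz_\delta$ and charges only tuples in $R_\delta^\circ$. Hence $\loc{F(z)}\le e^k\norm z_*$.

\begin{lemma}\label{lem:generate}
There is $C_1=C_1(d)\ge1$ such that, for all $a\in\cA_{ac}$ and $\epsilon>0$, there are weightings $z^+,z^-$ with
\[
\norm{z^++z^-}_*\le C_1\loc a,\qquad\loc{a-F(z^+)+F(z^-)}\le\epsilon.
\]
\end{lemma}
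\begin{proof}
We first treat a single degree $j\in\{1,\dots,k\}$. Divide the cells into dyadic cubes of side $r$. Consider the boxes $K=K_1\times\dots\times K_j$ formed from cubes whose centers $x_1,\dots,x_j$ are at mutual distance at least $r^{1/3}$. Since $a_j$ has a density and the diagonals are null,
\[
\sum_Ka_j(K)\unif(K)\longrightarrow a_j\quad\text{in total variation as }r\to0.
\]
Fix a small $r$ and one such box. Take $R$ and $\Gamma$ from Lemma \ref{lem:interpolate} for its centers. Let $J$ be an $\epsilon'$-jitter on $R^\circ$, and let $Y_i$ be uniform on $K_i$, all independent. Fix a cutoff $\chi$ that equals one on $B(0,1/4)$ and is supported in $B(0,1/3)$, and set
\[
\Theta(x)=x+\sum_{i=1}^j\chi\Big(\frac{x-x_i}{r^{1/3}}\Big)(Y_i-x_i).
\]
The sum has $C^2$ norm $O_d(r^{1/3})$, so for small $r$ the map $\Theta$ is $2$-tame and supported in $R^\circ$. By Lemma \ref{lem:jitter}, $\Phi=\Theta J\Gamma$ satisfies (i).

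Let $\nu_i$ be the normalized volume measure on $\Gamma(\Sigma_0)\cap B(x_i,\epsilon')$, and let $\beta_i$ be its image under $\Theta J$. The image of $\nu_i$ under $J$ lies within $2\epsilon'$ of $x_i$. For small $\epsilon'$, the map $\Theta$ acts there as translation by $Y_i-x_i$. Conditioning on $J$, we see that $\ee[\beta_1\otimes\dots\otimes\beta_j]$ is a mixture of translates of $\unif(K)$ by vectors of length $O_d(\epsilon')$. It therefore tends to $\unif(K)$ in total variation as $\epsilon'\to0$.

For each $S\subset\{1,\dots,j\}$, the set $R$ and the pair $(\Phi,\sum_{i\in S}\beta_i)$ define a defect. Add the weight $|a_j(K)|$ for this defect to $z^+$ or to $z^-$, according to the sign of $(-1)^{j-|S|}a_j(K)$. After doing this for all boxes, we have
\[
F(z^+)-F(z^-)=\sum_Ka_j(K)\,\ee\prod_{i=1}^j\big(e^{\beta_i}-1\big),
\]
where the $\beta_i$ depend on $K$. The right side vanishes in degrees below $j$. In degree $j$ it is the symmetrization of $\sum_Ka_j(K)\,\ee[\beta_1\otimes\dots\otimes\beta_j]$, which is as close to $a_j$ as we wish. A cell $c$ belongs to $R$ only if some $K_i$ lies in $c$ or in one of its neighbors. Hence $\norm{z^++z^-}_*\le3\cdot2^j\loc a$.

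Now carry out this step for $j=1,\dots,k$ in turn, each time on the current remainder, and add the weightings. Step $j$ reduces the norm of the part of degree $j$ to at most $\epsilon/k$ and leaves lower degrees unchanged. It multiplies the seminorm of the remainder by at most $1+3(2e)^k$. The lemma follows.
\end{proof}

\subsection{The Two Priors}

Put $\eta=(1-w_0)/(1600kC_1)$. Take $h$ and $\Phi_c$ from Lemma \ref{lem:base}, using independent translated copies in the $L$ cells. For a defect, let $\sigma_\delta$ be $h$ times the volume measure of $\Phi_\delta(\Sigma_0)\cap R_\delta^\circ$. The masses of $\sigma_c$ and $\sigma_\delta$ are bounded by a constant depending only on $d$ and $w_0$. Let $\theta\le1/100$ be a small positive constant, to be chosen in terms of $d$ and $w_0$ alone, and put
\[
s=4C_1\eta\theta=\frac{(1-w_0)\theta}{400k}.
\]

\paragraph{The prior in dimension $k-1$.} Given a weighting $z$, draw an admissible family $\cG$ of defects with probability $Z(z)^{-1}\prod_{\delta\in\cG}z_\delta$. Then draw independent pairs $(\Phi_\delta,\beta_\delta)$ for $\delta\in\cG$. All of this is independent of the $\Phi_c$. A cell is \emph{covered} if it lies in $R_\delta$ for some $\delta\in\cG$. Compose the $\Phi_\delta$, $\delta\in\cG$, with the $\Phi_c$ of the uncovered cells, and let $\Sigma$ be the image of $\Sigma_0$. These maps are supported in disjoint open sets with dense union, so Lemma \ref{lem:tame} applies with constant $B\vee B_1$. Define
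\[
\mu_0=\theta h\,\vol_\Sigma+\sum_{\delta\in\cG}\beta_\delta
=\sum_{c\text{ uncovered}}\theta\sigma_c+\sum_{\delta\in\cG}(\theta\sigma_\delta+\beta_\delta).
\]

\paragraph{The prior in dimension $d$.} Given a weighting $z'$, let $\mu_1$ be $\theta\leb$ plus, for each $\delta$, the sum of a $\mathrm{Poisson}(z'_\delta)$ number of copies of $\beta_\delta$, all independent. We will smooth $\mu_1$ at the end of the proof.

\begin{proposition}\label{prop:match}
For a suitable $\theta=\theta(d,w_0)$ and every $L>3k$, there are weightings with $\norm z_*,\norm{z'}_*\le s$ for which the following holds. Let $\lambda=\frac12(500L)^{-1/(k+1)}$, and let $\Q_i$ be the law of the Poisson process with random intensity $\lambda\mu_i$. Then $\norm{\Q_1-\Q_0}_1\le0.03$.
\end{proposition}
\begin{proof}
\emph{Step 1: logarithms.} Put
\[
g_c=\ee e^{\theta\sigma_c},\qquad u_\delta=\ee e^{\theta\sigma_\delta+\beta_\delta}\prod_{c\in R_\delta}g_c^{-1}.
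\]
For small $\theta$, power series define $g_c^{-1}$ and $\log g_c$ in $\cA_{ac}$. They also give a constant $C_2=C_2(d,w_0)$ such that
\begin{equation}\label{eq:taylor}
\norm{\log g_c-\theta\,\ee\sigma_c}_1\le C_2\theta^2,\qquad\norm{u_\delta-\ee e^{\beta_\delta}}_1\le C_2\theta.
\end{equation}
We require $C_2\theta\le\eta$. Then $\norm{\log g_c}_1\le1$ and $\norm{u_\delta}_1\le2e^k$. Note that $\log g_c$ charges only tuples in $c$, and $u_\delta\in\cA_{ac}$ charges only tuples in $R_\delta^\circ$. By independence,
\[
\ee e^{\mu_0}=Z(z)^{-1}\,Z\big((z_\delta u_\delta)_\delta\big)\prod_cg_c.
\]
Let $\epsilon_0=1/(3ek)$, and require $2e^ks\le\epsilon_0/2$. If $\norm z_*\le s$, Proposition \ref{prop:kp} shows that the series for $\log Z$ converges absolutely at $(z_\delta u_\delta)_\delta$. The power series identity $Z=\exp(\log Z)$ therefore holds in the commutative Banach algebra $\cA_{ac}$. Using the compound Poisson formula for $\mu_1$, we conclude that $\ee e^{\mu_0}$ and $\ee e^{\mu_1}$ are scalar multiples of $\exp\Psi_0(z)$ and $\exp\Psi_1(z')$ respectively, where
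\[
\Psi_0(z)=\sum_c\log g_c+\sum_\delta z_\delta u_\delta+\sum_{|\alpha|\ge2}\kappa_\alpha z^\alpha u^\alpha,
\qquad
\Psi_1(z')=\theta\leb+F(z').
\]

\emph{Step 2: $\Psi_0$ is nearly affine.} For a weighting $y$, let $G_c(y)$ be the sum of $|\kappa_\alpha|y^\alpha$ over those $\alpha$ with $|\alpha|\ge2$ that involve a defect $\delta$ with $c\in R_\delta$. Summing Proposition \ref{prop:kp} over these defects gives $G_c(y)\le e\epsilon_0\le1$ when $\norm y_*\le\epsilon_0$. All terms have degree at least two, so in this range $G_c(y)\le(\norm y_*/\epsilon_0)^2$ by scaling.

The function $t\mapsto G_c(y+ty^+)$ is convex for $t\ge0$ when $y^+$ is a weighting, because its coefficients are nonnegative. So if $y^+\ne0$ and $\norm y_*,\norm{y^+}_*\le\bar s\le\epsilon_0/2$, then
\begin{equation}\label{eq:convex}
G_c(y+y^+)-G_c(y)\le\frac{\norm{y^+}_*}{\bar s}\,G_c\Big(y+\frac{\bar s\,y^+}{\norm{y^+}_*}\Big)\le\frac{4\bar s}{\epsilon_0^2}\norm{y^+}_*.
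\end{equation}
The element $u^\alpha$ has norm at most $(2e^k)^{|\alpha|}$. It charges tuples meeting $c$ only if $\alpha$ appears in $G_c$. Apply \eqref{eq:convex} with $y=2e^kz$, $y^+=2e^kz^+$ and $\bar s=2e^ks$, and use \eqref{eq:taylor} for the linear term. With $C_3=16e^{2k}/\epsilon_0^2$, this gives
\begin{equation}\label{eq:affine}
\loc{\Psi_0(z+z^+)-\Psi_0(z)-F(z^+)}\le(C_2\theta+C_3s)\norm{z^+}_*
\qquad\text{whenever }\norm z_*,\norm{z^+}_*\le s.
\end{equation}
Our last requirement on $\theta$ is $C_1(C_2\theta+C_3s)\le1/4$. None of the requirements involves $L$.

\emph{Step 3: iteration.} Let $E=\Psi_1(z')-\Psi_0(z)\in\cA_{ac}$, and start from $z=z'=0$. By Lemma \ref{lem:base} and \eqref{eq:taylor}, initially $\loc E\le\eta\theta+C_2\theta^2\le2\eta\theta$.

Write $r_i=2^{1-i}\eta\theta$, so that $\sum_{i\ge0}C_1r_i=s$. Suppose that after $i$ rounds we have $\loc E\le r_i$, and both weightings have norm at most $C_1(r_0+\dots+r_{i-1})$. Apply Lemma \ref{lem:generate} to $E$ with $\epsilon=r_i/4$. Replace $z$ by $z+z^+$ and $z'$ by $z'+z^-$. Each norm grows by at most $C_1r_i$, and so stays below $s$. The new value of $E$ is
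\[
\big[E-F(z^+)+F(z^-)\big]-\big[\Psi_0(z+z^+)-\Psi_0(z)-F(z^+)\big].
\]
By \eqref{eq:affine}, its seminorm is at most $r_i/4+r_i/4=r_{i+1}$. We stop after finitely many rounds, once $\loc E\le1/(100L)$.

\emph{Step 4: total variation.} Each weighting has total weight at most $Ls$, and $G_c(2e^kz)\le1$ for every $c$. Hence each of the five terms defining $\Psi_0$ and $\Psi_1$ has norm at most $L$, and $\norm E_1\le5L$. Let $E'$ be $E$ with its part of degree zero removed. Both $\ee e^{\mu_0}$ and $\ee e^{\mu_1}$ equal one in degree zero, so $\ee e^{\mu_1}=\ee e^{\mu_0}\exp E'$. By \eqref{eq:cox}, $\Q_1=\Q_0\exp(H_\lambda E')$. Separating the degrees up to $k$ from the rest,
\[
\norm{H_\lambda E'}_1\le L\loc E+(2\lambda)^{k+1}\cdot5L\le0.02.
\]
Since $\norm{\Q_0}_1=1$, we get $\norm{\Q_1-\Q_0}_1\le e^{0.02}-1\le0.03$.
\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
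By Lemma \ref{lem:tame}, there are constants $\tau_0$ and $C_4$, depending only on $d$ and $w_0$, with the following property. The manifolds $\T$ and $\Sigma$ always have reach at least $\tau_0$, and their volumes are at most $C_4L\omega_d\tau_0^d$ and $C_4L\omega_{k-1}\tau_0^{k-1}$ respectively. By rescaling we may assume $\tau=\tau_0$. Take $L=\lfloor V/C_4\rfloor$, which is large when $V_*$ is, and take $\mu_0,\mu_1,\lambda$ from Proposition \ref{prop:match}.

\emph{Dilution.} To obtain the factor $1/w$, we add uninformative mass in one cell $c_0$. Put
\[
\nu=\frac{\sigma_{c_0}}{\norm{\sigma_{c_0}}_1},\qquad t=\Big(\frac1w-1\Big)\frac{\theta L}4,\qquad\widetilde\mu_i=\mu_i+t\nu,
\]
where $\mu_1$ is independent of $\nu$. Let $\widetilde\Q_i$ and $\Q_\nu$ be the laws of the Poisson processes with random intensities $\lambda\widetilde\mu_i$ and $\lambda t\nu$. Then $\widetilde\Q_1=\Q_1\Q_\nu$. The measure $\mu_0$ depends on $\Phi_{c_0}$ only through the term $\theta\sigma_{c_0}$, which produces a point with probability at most $\lambda\theta(1+\eta)\le\theta$. Deleting the points due to this term turns $\widetilde\Q_0$ and $\Q_0\Q_\nu$ into the same law. Writing $d_{TV}$ for the largest difference between the probabilities of an event, we obtain
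\[
d_{TV}(\widetilde\Q_0,\widetilde\Q_1)\le2\theta+0.03\le0.05.
\]

\emph{Smoothing.} Convolve $\widetilde\mu_1$ with a narrow smooth probability kernel on $\T$. This gives it a bounded density, and preserves both its mass and its component $\theta\leb$. The effect on the Poisson process is to displace the points independently. Now $\widetilde\Q_1\in\cA_{ac}$, because $\mu_1$ and $\nu$ are blurred, and translation is continuous in $L^1$. So a narrow enough kernel changes $\widetilde\Q_1$ by at most $0.05$. We keep the notation for the smoothed objects, and have
\begin{equation}\label{eq:tv}
d_{TV}(\widetilde\Q_0,\widetilde\Q_1)\le0.1.
\end{equation}

\emph{Membership in the classes.} Removing a defect from an admissible family leaves it admissible, so $\Pr(\delta\in\cG)\le z_\delta$. Each cell is thus covered with probability at most $s\le10^{-3}$. Under either prior, the total mass of the measures $\beta_\delta$ has mean at most $kLs$. With probability at least $0.99$, it is therefore at most $(1-w_0)\theta L/4\le t$.

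The variables $\norm{\sigma_c}_1$ are independent and uniformly bounded, with mean in $[0.9,1.1]$. For large $L$, their sum is at least $3L/4$ with probability at least $0.99$. Their sum over covered cells has mean at most $2sL$, so it exceeds $L/4$ with probability at most $8s$.

It follows that under each prior, outside an event of probability $0.04$, the following all hold:
\begin{itemize}
\item the uniform component of $\widetilde\mu_i$, namely $\theta h\,\vol_\Sigma$ or $\theta\leb$, has mass at least $\theta L/2$;
\item the remaining mass lies between $t$ and $2t=(1/w-1)\theta L/2$;
\item for $i=0$ the cell $c_0$ is uncovered, so that $\nu$ has a bounded density on $\Sigma$.
\end{itemize}
In that case $\pp_i=\widetilde\mu_i/\norm{\widetilde\mu_i}_1$ dominates $w$ times the uniform measure on its support. Thus $\pp_0$ and $\pp_1$ are regular members of $\cP_{k-1}(\tau,V,w)$ and $\cP_d(\tau,V,w)$ respectively. Moreover, $\norm{\widetilde\mu_i}_1\ge\theta L/(4w)$.

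\emph{Reduction to a fixed sample size.} Choose $c_*$ so that $N\le\lambda\theta L/(8w)$. This is possible because $\lambda L\asymp L^{k/(k+1)}$. On the event above, the Poisson process has mean size at least $\lambda\theta L/(4w)$. For large $L$, it therefore has fewer than $N$ points with probability at most $0.01$. Given $\widetilde\mu_i$ and that there are enough points, the first $N$ in a random order are independent with law $\pp_i$.

Suppose that a test had error at most $1/3$ on all regular members of both classes. Applied to these $N$ points, it would distinguish $\widetilde\Q_0$ from $\widetilde\Q_1$ with error probabilities summing to at most $2(1/3+0.05)<0.9$. This contradicts \eqref{eq:tv}.
\end{proof}

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
We first show that $\widehat t\le\tau$ always. A maximal subset of $M$ with pairwise distances greater than $\tau$ has at most $4^dV\le\Lambda$ points, by Lemma \ref{lem:volume}. The balls of radius $\tau$ about these points cover the connected set $M$, so the points can be joined by a tree with edges of length at most $2\tau$. Attach each sample to a nearest one. The resulting tree has length at most $2\tau\Lambda+\tau N\le3\tau\Lambda$. Traversing each edge twice and skipping the vertices that are not samples gives $\mst\le6\tau\Lambda$. Hence $\widehat t\le\tau$, and $\widetilde d\le d$ by Lemma \ref{lem:certificate}.

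Next we bound $\widehat t$ from below. Let
\[
n=\lfloor wN/4\rfloor,\qquad r=\tau\wedge\frac12\Big(\frac{\vol M}{2n\omega_d}\Big)^{1/d}.
\]
For large $C$, the hypothesis gives $n\ge2$ and $n\ge wN/8$. By Lemma \ref{lem:volume}, any $n$ balls of radius $r$ centered on $M$ cover at most half of its volume. Scan the sample, keeping a point when it is farther than $r$ from all points kept so far. Until $n$ points have been kept, each new point is kept with conditional probability at least $w/2$. By the Chernoff bound, at least $n$ points are kept, except with probability $e^{-wN/16}\le\rho$.

The balls of radius $r/2$ about the kept points are disjoint, and any spanning tree has length at least $r/2$ inside each of them. Therefore
\[
\widehat t\ge t_0:=\frac{nr}{12\Lambda}.
\]
The number $t_0$ is deterministic and at most $\tau$. Also $\vol M/(\omega_dr^d)\le V\vee2^{d+1}n\le2^d\Lambda$. It follows that $\pp\in\cP_d(t_0,V_0,w)$, where
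\[
V_0=\Lambda\Big(\frac{192\Lambda}{wN}\Big)^d.
\]
Apply Theorem \ref{thm:upper} to this class with $k=d$ and $\epsilon=1/(4d)$. Its condition holds when $wN\ge C^d\ell$ and $(wN)^{d+1}\ge(C\sqrt d)^{d(d+1)}V_0^d\,\ell$. Substituting $V_0$ and enlarging $C$, the latter follows from $(wN)^q\ge(C\sqrt d\,\Lambda)^{q-1}\ell$, which we have assumed. So $\widehat d_{t_0}\ge d-1/4$ except with probability $\rho$. Since $\widehat d_t$ is nondecreasing in $t$, we conclude that $d-1/4\le\widehat d_{\widehat t}\le d$ with probability at least $1-2\rho$.
\end{proof}

\end{document}
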